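\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of Gaussian approximation and bootstrap validity for debiased and threshold ridge regression with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a high dimensional linear model $y=X\beta+\epsilon$ whose errors may be dependent, heteroskedastic and non-stationary, Zhang and Politis proved that the debiased and threshold ridge estimator is consistent, admits a Gaussian approximation, and can be calibrated by a dependent wild bootstrap. This paper gives a short, self-contained proof of all three theorems, under somewhat weaker assumptions. Dependence is handled by one covariance inequality. The quadratic form that gives the bootstrap variance is also the one that appears in Stein's method, so a single estimate yields both the Gaussian approximation and the validity of the bootstrap.
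\end{abstract}

\section{Introduction}
Confidence regions in linear regression usually rest on two facts: a weighted sum of the errors is nearly normal, and its variance can be estimated. For dependent errors and a fixed number of parameters, the variance can be estimated by a kernel method, see Andrews \cite{Andrews}. The dependent wild bootstrap of Shao \cite{Shao} reproduces such an estimator by simulation.

When the number of parameters grows with the sample size, model selection and bias need attention as well. Shao and Deng \cite{ShaoDeng} thresholded the ridge estimator, and Zhang and Politis \cite{ZP1} added a debiasing step. In \cite{ZP}, Zhang and Politis treated non-stationary errors, using the physical dependence measure of Wu \cite{Wu}. Their main results are a Gaussian approximation theorem for a bounded number of linear combinations $\gamma=M\beta$, and the validity of a dependent wild bootstrap for confidence regions and for testing $M\beta=z$.

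The Gaussian approximation in \cite{ZP} is proved by passing to errors with a finite range of dependence, forming big and small blocks, and applying Lindeberg's method to a smoothed maximum. The Gaussian comparison and anti-concentration bounds of Chernozhukov et al.\ \cite{CCK} are also needed, and the bootstrap variance is treated by a separate martingale argument at each lag. Related work makes similar reductions. Zhang et al.\ \cite{ZPP} use big and small blocks; Mies and Steland \cite{MS} combine blocks with a coupling theorem for independent vectors; El Machkouri et al.\ \cite{EVW} reduce the stationary case to a central limit theorem for finitely dependent fields; and Heinrichs \cite{Heinrichs} starts from an existing strong approximation. Several of these papers need such tools because they treat a growing dimension or a whole partial sum process.

This paper proves the three theorems of \cite{ZP} without these reductions. The argument has three ingredients.

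1. One covariance inequality (lemma \ref{cov}) supplies every estimate that involves the dependence of the errors, including the moment bound usually derived from Burkholder's inequality.

2. For $S=\sum_ja_j\epsilon_j$, the kernel variance estimator $T=\sum_{j,l}w_{j-l}a_ja_l\epsilon_j\epsilon_l$ is concentrated and satisfies $\E Sf(S)\approx\E Tf'(S)$. The choice $f(x)=x$ proves that $T$ is consistent, and the choice $f(x)=e^{\ii tx}$ then proves that $S$ is nearly normal (lemma \ref{stein}).

3. The number of linear combinations is bounded, so their covariance matrices converge along subsequences. P\'olya's theorem then replaces smoothing, Gaussian comparison and anti-concentration.

The techniques are classical. The expansion in lemma \ref{stein} is the one that Bolthausen \cite{Bolthausen}, following Stein \cite{Stein}, used to avoid blocking for mixing fields; see Tikhomirov \cite{Tikhomirov} for the differential equation. A covariance bound for Lipschitz functions takes the place of mixing, as in Bulinski and Suquet \cite{BS}. Lemma \ref{cov} is a covariance form of the inequality of Efron and Stein \cite{ES}; compare Wu \cite{Wu} and Chatterjee \cite{Ch08}. Lemma \ref{moment} is known, see \cite[proposition 1]{EVW} and \cite{ZP}, and its proof here borrows a device from Chatterjee \cite{Ch07}. The contribution is to combine these ideas into a complete proof that needs only textbook probability.

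Section \ref{prelim} fixes the notation and assumptions. Section \ref{gauss} states the consistency and Gaussian approximation theorems, section \ref{boot} states the bootstrap theorem, and section \ref{concl} concludes. The appendix contains all proofs.

\section{Preliminaries}\label{prelim}
Consider the model $y=X\beta+\epsilon$ with a nonrandom $n\times p$ matrix $X$ of rank $p\le n$. Its thin singular value decomposition is $X=P\diag(\lambda_j)Q^T$, where $P=(p_{lj})$, $Q=(q_{kj})$ and $\lambda_1\ge\dots\ge\lambda_p$. The target is $\gamma=M\beta$ for a given $p_1\times p$ matrix $M=(m_{ik})$. Let $\rho_n\ge0$ be the ridge parameter and $b_n>0$ the threshold. For $\mathcal S\subset\{1,\dots,p\}$ put
\[
d_j=\frac{\lambda_j}{\lambda_j^2+\rho_n}+\frac{\rho_n\lambda_j}{(\lambda_j^2+\rho_n)^2},\qquad
c_{ij}(\mathcal S)=\sum_{k\in\mathcal S}m_{ik}q_{kj},\qquad
\tau_i(\mathcal S)=\Big(\frac1n+\sum_{j=1}^pc_{ij}(\mathcal S)^2d_j^2\Big)^{1/2}.
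\]
Let $\N=\{i:|\beta_i|>b_n\}$, $c_{ij}=c_{ij}(\N)$, $\tau_i=\tau_i(\N)$ and $\M=\{i:\sum_jc_{ij}^2>0\}$. Define the $p_1\times n$ matrix $V=(v_{il})$ and the number $c^*$ by
\[
v_{il}=\frac1{\tau_i}\sum_{j=1}^pc_{ij}d_jp_{lj},\qquad c^*=\max_{i,l}|v_{il}|.
\]
The rows of $V$ with $i\notin\M$ vanish.

The errors have the form $\epsilon_i=g_i(\dots,e_{i-1},e_i)$, where $e_s$, $s\in\Z$, are independent and the measurable functions $g_i$ may depend on $n$. Write $\Sigma=\E\epsilon\epsilon^T$. Let $(e_s^\dagger)$ be an independent copy of $(e_s)$. For a function $U$ of the sequence $(e_s)$, let $U^{(s)}$ be its value when the single coordinate $e_s$ is replaced by $e_s^\dagger$, and put $\Delta_sU=U-U^{(s)}$. The variables $U$ and $U^{(s)}$ have the same law.

We write $|a|_q$ for the $\ell^q$ norm of a vector, $|A|_2$ for the operator norm of a matrix, $|\N|$ for cardinality, and $\|U\|_q=(\E|U|^q)^{1/q}$. The symbols $\Prob^*$ and $\E^*$ denote conditioning on $y$. Limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

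\medskip\noindent\textbf{Assumptions}

1. $c_\lambda n^\eta\le\lambda_p\le\lambda_1\le C_\lambda n^{1/2}$ for constants $c_\lambda,C_\lambda>0$ and $0<\eta\le1/2$. Also $\max_{i,j}|x_{ij}|=O(1)$ and $p_1=O(1)$.

2. $\E\epsilon=0$, and $\max_i\|\epsilon_i\|_m=O(1)$ for a constant $m\ge4$. There is a summable sequence $(\theta_h)_{h\in\Z}$ of nonnegative numbers, not depending on $n$, such that $\|\Delta_s\epsilon_i\|_m\le\theta_{i-s}$ for all $i,s$. The eigenvalues of $\Sigma$ exceed a constant $c_\Sigma>0$.

3. $|\beta|_2=O(n^{\alpha_\beta})$ with $0\le\alpha_\beta<3\eta$, and $|\N|=o(n^{\eta-1/m})$.

4. $\rho_n=O(n^{2\eta-\delta})$ with $(\eta+\alpha_\beta)/2<\delta<2\eta$, and $b_n=C_bn^{-\nu_b}$ with $C_b>0$ and $0<\nu_b<\eta-1/m$. For a constant $0<c_b<1$, we have $|\beta_i|\ge b_n/c_b$ on $\N$ and $|\beta_i|\le c_bb_n$ off $\N$.

5. $\M\ne\emptyset$, and for $i\in\M$ the sum $\sum_{k\in\N}m_{ik}^2=\sum_jc_{ij}^2$ lies between two positive constants. Moreover
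\[
\max_i\Big|\sum_{j\notin\N}m_{ij}\beta_j\Big|=o(n^{-1/2}),\qquad
\max_i\Big|\sum_{j\notin\N}x_{ij}\beta_j\Big|=o(n^{(1/m-\eta)/2}).
\]

6. $c^*\to0$.

7. The kernel $K:\R\to[0,\infty)$ is even, continuous, integrable and nonincreasing on $[0,\infty)$, with $K(0)=1$. Its Fourier transform is nonnegative and integrable. The bandwidth satisfies $k_n\to\infty$, $k_n=O(n^{\eta-1/m})$ and $k_n(c^*)^2\to0$.

\begin{remark}\label{compare}
The assumptions of \cite{ZP} imply these, so theorems \ref{t1} to \ref{t3} below contain theorems 1 to 3 of that paper. (All comparisons are with its arXiv version.) Assumptions 1, 3 and 5 are unchanged, and the others differ as follows.

In assumption 2, \cite{ZP} requires $m>3/\eta\ge6$ and $\sum_{j\ge h}\max_i\|\Delta_{i-j}\epsilon_i\|_m\le C(1+h)^{-\alpha_\epsilon}$ for $h\ge0$, with $\alpha_\epsilon>1$. One may then take $\theta_h=C(1+h)^{-\alpha_\epsilon}$ for $h\ge0$ and $\theta_h=0$ for $h<0$. In assumption 4 it requires $\nu_b<\eta-3/m$. In assumption 6 it requires a rank condition and $c^*=o(n^{-1/4}\log^{-z}n)$ for a certain $z\ge9/2$.

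In assumption 7 it requires a continuously differentiable $K$, and its upper bounds on the bandwidth are $k_n=o(n^{2\eta-2\nu_b-4/m})$ and $k_n=O(n^{\eta/2-3/(2m)})$. The last exponent is smaller than both $\eta-1/m$ and $1/4$. Together with $c^*=o(n^{-1/4})$, this gives our two upper bounds.
\end{remark}

\section{Consistency and Gaussian approximation theorem}\label{gauss}
The debiased ridge estimator of \cite{ZP1,ZP} is
\[
\widetilde\beta=\big(I_p+\rho_n(X^TX+\rho_nI_p)^{-1}\big)(X^TX+\rho_nI_p)^{-1}X^Ty=Ay,\qquad A=Q\diag(d_j)P^T.
\]
Thresholding gives $\widehat\N=\{i:|\widetilde\beta_i|>b_n\}$ and $\widehat\beta_i=\widetilde\beta_i\mathbf 1_{i\in\widehat\N}$. Put $\widehat\gamma=M\widehat\beta$ and $\widehat\epsilon=y-X\widehat\beta$.

\begin{theorem}\label{t1}
Under assumptions 1 to 5,
\[
\Prob(\widehat\N\ne\N)\to0,\qquad|\widehat\gamma-\gamma|_\infty=O_p(n^{-\eta}),\qquad|\widehat\epsilon-\epsilon|_\infty=o_p(n^{1/(2m)-\eta/2}).
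\]
\end{theorem}

Let $\xi\sim N(0,\Sigma)$. The statistic used for inference and its approximating distribution function are
\[
\zeta=\max_{i=1,\dots,p_1}\frac{|\widehat\gamma_i-\gamma_i|}{\tau_i(\widehat\N)},\qquad
H(x)=\Prob\Big(\max_{i\in\M}\Big|\sum_{l=1}^nv_{il}\xi_l\Big|\le x\Big)=\Prob(|V\xi|_\infty\le x).
\]
The function $H$ depends on $n$ and need not converge.

\begin{theorem}\label{t2}
Under assumptions 1 to 6,
\[
\sup_{x\in\R}|\Prob(\zeta\le x)-H(x)|\to0.
\]
\end{theorem}

\section{Dependent wild bootstrap}\label{boot}
The function $H$ involves the unknown $\N$ and $\Sigma$. Zhang and Politis \cite{ZP} estimate its quantiles by the following procedure. The matrix in step 1 is positive semi-definite by assumption 7 and Fourier inversion.

\begin{algorithm}\label{alg}
1. Independently of $(e_s)$, draw a centered normal vector $(\varepsilon_1^*,\dots,\varepsilon_n^*)$ with covariance matrix $\{K((j-l)/k_n)\}_{j,l}$. Set $W=\diag(\varepsilon_l^*)$ and $y^*=X\widehat\beta+W\widehat\epsilon$.

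2. Compute $\widetilde\beta^*,\widehat\N^*,\widehat\beta^*,\widehat\gamma^*$ from $y^*$ as in section \ref{gauss}, and set
\[
\zeta^*=\max_{i=1,\dots,p_1}\frac{|\widehat\gamma_i^*-\widehat\gamma_i|}{\tau_i(\widehat\N^*)}.
\]

3. Let $c^*_{1-\alpha}=\inf\{x:\Prob^*(\zeta^*\le x)\ge1-\alpha\}$, evaluated in practice by repeating steps 1 and 2. The confidence region consists of all $z\in\R^{p_1}$ with $\max_i|\widehat\gamma_i-z_i|/\tau_i(\widehat\N)\le c^*_{1-\alpha}$. The hypothesis $M\beta=z$ is rejected when $z$ lies outside it.
\end{algorithm}

\begin{theorem}\label{t3}
Under assumptions 1 to 7, for every $0<\alpha<1$,
\[
\sup_{x\in\R}|\Prob^*(\zeta^*\le x)-H(x)|=o_p(1)\qquad\text{and}\qquad\Prob(\zeta\le c^*_{1-\alpha})\to1-\alpha.
\]
\end{theorem}

\section{Conclusion}\label{concl}
The Gaussian approximation and the bootstrap theorem of \cite{ZP} both follow from one estimate for a kernel quadratic form. The proof also shows that the rank condition can be dropped, that summable dependence coefficients suffice, and that theorem \ref{t2} needs no rate for $c^*$. Like the original theorems, the results here assume $p_1=O(1)$ and give no rate for the distributional approximation. A growing $p_1$ would require a replacement for the subsequence argument.

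\appendix
\section{Some useful results}
Vectors in $\R^n$ are extended by zeros to sequences on $\Z$. Since shifts preserve the $\ell^2$ norm, the triangle inequality gives, for $t\in\ell^1(\Z)$ and $x\in\ell^2(\Z)$,
\begin{equation}\label{young}
\sum_s\Big(\sum_jt_{j-s}x_j\Big)^2\le|t|_1^2|x|_2^2,\qquad\text{and hence}\qquad\Big|\sum_{j,l}t_{j-l}x_jx_l\Big|\le|t|_1|x|_2^2.
\end{equation}
Bounding a maximum of $m$th powers by their sum gives
\begin{equation}\label{max}
\Big\|\max_{i\le k}|Y_i|\Big\|_m\le k^{1/m}\max_{i\le k}\|Y_i\|_m.
\end{equation}
We also use P\'olya's theorem: if distribution functions converge weakly to a continuous distribution function $G$, then they converge uniformly. If $G(x)=1-\alpha$ has a unique solution, their $1-\alpha$ quantiles converge to it.

\begin{lemma}\label{cov}
Let $1<q<\infty$ and $1/q+1/q'=1$. If $U\in L^q$ and $Y\in L^{q'}$ are real or complex functions of $(e_s)$, then
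\[
|\E[(U-\E U)Y]|\le\sum_{s\in\Z}\|\Delta_sU\|_q\|\Delta_sY\|_{q'}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_s=\sigma(e_j:j\le s)$ and $U_s=\E(U|\mathcal F_s)-\E(U|\mathcal F_{s-1})$. By martingale convergence and Kolmogorov's zero--one law, $U-\E U=\sum_sU_s$ in $L^q$. Independence gives $U_s=\E(\Delta_sU|\mathcal F_s)$, so $\|U_s\|_q\le\|\Delta_sU\|_q$. The integral of $U_s$ over $e_s$ alone is zero, and $Y^{(s)}$ does not involve $e_s$. Thus $\E U_sY^{(s)}=0$, that is, $\E U_sY=\E U_s\Delta_sY$. Apply H\"older's inequality and sum over $s$.
\end{proof}

\begin{lemma}\label{moment}
Under assumption 2, $\|a^T\epsilon\|_m\le\sqrt{m-1}\,|\theta|_1|a|_2$ for all $a\in\R^n$.
\end{lemma}
\begin{proof}
Put $S=a^T\epsilon$ and $Y=|S|^{m-2}S$. Then
\[
\Delta_sY=(m-1)\,\Delta_sS\int_0^1|tS+(1-t)S^{(s)}|^{m-2}\,dt.
\]
Since $\|tS+(1-t)S^{(s)}\|_m\le\|S\|_m$, H\"older's inequality gives $\|\Delta_sY\|_{m/(m-1)}\le(m-1)\|S\|_m^{m-2}\|\Delta_sS\|_m$. Also $\|\Delta_sS\|_m\le\sum_j\theta_{j-s}|a_j|$. By lemma \ref{cov} and \eqref{young},
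\[
\|S\|_m^m=\E SY\le(m-1)\|S\|_m^{m-2}\sum_s\|\Delta_sS\|_m^2\le(m-1)\|S\|_m^{m-2}|\theta|_1^2|a|_2^2.\qedhere
\]
\end{proof}

\section{Proof of theorem \ref{t1} and theorem \ref{t2}}
Put $r_h=\sum_s\theta_s\theta_{s+h}$, so that $\sum_hr_h=|\theta|_1^2<\infty$. The next lemma is the main step for both theorem \ref{t2} and theorem \ref{t3}.

\begin{lemma}\label{stein}
Let assumption 2 hold. Let $w_h=w_{-h}\in[0,1]$, $h\in\Z$, satisfy $w_0=1$ and $L=\sum_hw_h<\infty$, and put $\omega=\sum_h(1-w_h)r_h$. For $a\in\R^n$ with $|a|_2\le1$ define
\[
S=a^T\epsilon,\qquad\sigma^2=a^T\Sigma a,\qquad T=\sum_{j,l=1}^nw_{j-l}a_ja_l\epsilon_j\epsilon_l.
\]
Then, with $C$ independent of $a$, $w$ and $t\in\R$,
\begin{align}
\E|T-\sigma^2|&\le\omega+C\sqrt L\,|a|_\infty,\label{hac}\\
|\E e^{\ii tS}-e^{-t^2\sigma^2/2}|&\le C(t^2+|t|^3)(\omega+L|a|_\infty).\label{clt}
\end{align}
\end{lemma}
\begin{proof}
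For $1\le j\le n$ let $S_j=\sum_lw_{j-l}a_l\epsilon_l$, so that $T=\sum_ja_j\epsilon_jS_j$. Lemma \ref{moment} gives
\begin{equation}\label{local}
\sum_j\|S_j\|_4^2\le C\sum_{j,l}w_{j-l}^2a_l^2\le CL.
\end{equation}
Let $f:\R\to\mathbf C$ be smooth, with $|f'|\le F_1$ and $|f''|\le F_2$. Write
\[
Sf(S)-Tf'(S)=\sum_ja_j\epsilon_jf(S-S_j)+\sum_ja_j\epsilon_j\big[f(S)-f(S-S_j)-S_jf'(S)\big].
\]
Since $S-S_j=\sum_l(1-w_{j-l})a_l\epsilon_l$, lemma \ref{cov} with $q=2$ yields
\[
|\E\epsilon_jf(S-S_j)|\le F_1\sum_s\theta_{j-s}\sum_l(1-w_{j-l})|a_l|\theta_{l-s}=F_1\sum_l(1-w_{j-l})r_{j-l}|a_l|.
\]
By Taylor's theorem the square bracket has modulus at most $F_2S_j^2/2$, and $\E|\epsilon_j|S_j^2\le\|\epsilon_j\|_2\|S_j\|_4^2$. Using \eqref{young} for the first sum and \eqref{local} for the second, we obtain
\begin{equation}\label{key}
|\E Sf(S)-\E Tf'(S)|\le F_1\omega+CF_2L|a|_\infty.
\end{equation}

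Take $f(x)=x$ in \eqref{key}. This gives $|\sigma^2-\E T|\le\omega$. The symmetry of $w$ gives $\Delta_sT=\sum_ja_j(\Delta_s\epsilon_j)(S_j+S_j^{(s)})$. So lemma \ref{cov}, \eqref{young} and \eqref{local} imply
\[
\Var T\le\sum_s\|\Delta_sT\|_2^2\le4|a|_\infty^2\sum_s\Big(\sum_j\theta_{j-s}\|S_j\|_4\Big)^2\le CL|a|_\infty^2,
\]
and \eqref{hac} follows.

Now take $f(x)=e^{\ii tx}$ and let $\phi(t)=\E e^{\ii tS}$. By \eqref{key}, \eqref{hac} and $L\ge1$,
\[
|\phi'(t)+t\sigma^2\phi(t)|=|\E Sf(S)-\sigma^2\E f'(S)|\le C(|t|+t^2)(\omega+L|a|_\infty).
\]
This proves \eqref{clt}, because
\[
\phi(t)-e^{-t^2\sigma^2/2}=\int_0^te^{(u^2-t^2)\sigma^2/2}\big(\phi'(u)+u\sigma^2\phi(u)\big)\,du.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{t1}]
We first write the bias as a small perturbation of the errors. Direct calculation gives
\[
\frac1{d_j}=\lambda_j+\mu_j,\qquad\mu_j=\frac{\rho_n^2}{\lambda_j(\lambda_j^2+2\rho_n)}.
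\]
Put $R=P\diag(\mu_j)Q^T$. Then $A(X+R)=I_p$, so
\begin{equation}\label{identity}
A(Xv+u)-v=A(u-Rv)\qquad\text{for all }v\in\R^p,\ u\in\R^n.
\end{equation}
By assumptions 1 and 4,
\begin{equation}\label{sizes}
|R|_2\le\rho_n^2/\lambda_p^3=O(n^{\eta-2\delta})=o(n^{-\alpha_\beta}),\qquad\text{and so}\qquad cn^{-1/2}\le d_j\le Cn^{-\eta}.
\end{equation}
Thus $\widetilde\beta-\beta=A(\epsilon-R\beta)$, where $|A|_2\le Cn^{-\eta}$ and $|R\beta|_2\to0$. Lemma \ref{moment} gives
\begin{equation}\label{linear}
\|x^T(\widetilde\beta-\beta)\|_m\le Cn^{-\eta}|x|_2\qquad\text{for all }x\in\R^p.
\end{equation}

Let $J=\diag(\mathbf 1_{i\in\N})$. Since $1/c_b-1\ge1-c_b$, assumption 4 shows that for $x\in\R^p$,
\begin{equation}\label{gap}
\min(|x-\beta|_\infty,|x-J\beta|_\infty)<(1-c_b)b_n\quad\Longrightarrow\quad\{i:|x_i|>b_n\}=\N.
\end{equation}
By \eqref{linear} and \eqref{max}, $|\widetilde\beta-\beta|_\infty=O_p(n^{1/m-\eta})=o_p(b_n)$. Hence $\Prob(\widehat\N=\N)\to1$.

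On this event $\widehat\beta$ equals $\overline\beta:=J\widetilde\beta$, and $\overline\beta-\beta=J(\widetilde\beta-\beta)-(I_p-J)\beta$. The rows of $MJ$ have Euclidean norm $O(1)$, and those of $XJ$ have norm $O(|\N|^{1/2})$. Applying \eqref{linear} and \eqref{max} to these rows, and using assumptions 3 and 5, we get
\begin{align}
\big\||M(\overline\beta-\beta)|_\infty\big\|_m&\le Cn^{-\eta}+o(n^{-1/2})=O(n^{-\eta}),\notag\\
\big\||X(\overline\beta-\beta)|_\infty\big\|_m&\le Cn^{1/m-\eta}|\N|^{1/2}+o(n^{(1/m-\eta)/2})=o(n^{(1/m-\eta)/2}).\label{resid}
\end{align}
Since $\widehat\gamma-\gamma=M(\widehat\beta-\beta)$ and $\widehat\epsilon-\epsilon=-X(\widehat\beta-\beta)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{t2}]
Let $D=\diag(\tau_i)$, so that $V=D^{-1}MJA$. Row $i$ of $V$ has squared norm $t_i/(t_i+1/n)\le1$, where $t_i=\sum_jc_{ij}^2d_j^2$. On $\{\widehat\N=\N\}$, the statistic $\zeta$ is the maximum norm of
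\[
D^{-1}(\widehat\gamma-\gamma)=V\epsilon-VR\beta-D^{-1}M(I_p-J)\beta.
\]
The last two terms tend to zero, by $|R\beta|_2\to0$, $\tau_i\ge n^{-1/2}$ and assumption 5. Therefore
\begin{equation}\label{expansion}
\zeta=|V\epsilon|_\infty+o_p(1).
\end{equation}

The matrices $\Gamma_n=V\Sigma V^T$ are bounded, by lemma \ref{moment}. For $i\in\M$, \eqref{sizes} and assumption 5 give $t_i\ge c/n$, so the norm of row $i$ of $V$ is bounded away from zero. By assumption 2, so is the trace of $\Gamma_n$. It suffices to show that every subsequence has a further subsequence along which the theorem holds. We may therefore assume that
\begin{equation}\label{sub}
p_1\text{ is constant}\qquad\text{and}\qquad\Gamma_n\to\Gamma\ne0.
\end{equation}
Let $Z\sim N(0,\Gamma)$ and $G(x)=\Prob(|Z|_\infty\le x)$. Then $G$ is continuous, because $\Prob(|Z|_\infty=x)\le\sum_{i:\Gamma_{ii}>0}\Prob(|Z_i|=x)=0$. It is strictly increasing on $[0,\infty)$, because the support of $Z$ is a nonzero linear subspace.

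Fix $x\in\R^{p_1}$ with $|x|_1\le1$ and set $a=V^Tx$. Then $|a|_2\le1$, $|a|_\infty\le c^*$ and $\sigma^2=x^T\Gamma_nx$. Apply \eqref{clt} with $w_h=\mathbf 1\{|h|\le(c^*)^{-1/2}\}$. As $c^*\to0$, we have $\omega\to0$ and $Lc^*\to0$. Hence $\E e^{\ii tx^TV\epsilon}\to e^{-t^2x^T\Gamma x/2}$ for all $t$, and $V\epsilon$ converges in law to $Z$ by L\'evy's continuity theorem. The vector $V\xi\sim N(0,\Gamma_n)$ has the same limit. By \eqref{expansion} and P\'olya's theorem, the distribution function of $\zeta$ and the function $H$ both converge uniformly to $G$.
\end{proof}

\section{Proof of theorem \ref{t3}}
We show that $\zeta^*$ is close to $|VW\epsilon|_\infty$. Given the data, $VW\epsilon$ is exactly normal, and its covariance matrix is controlled by lemma \ref{stein}.

\begin{proof}[Proof of theorem \ref{t3}]
Norms and unstarred probabilities refer to the joint law of $y$ and $W$. As before, we may assume \eqref{sub}. Take $w_h=K(h/k_n)$. Monotonicity of $K$ gives $L\le1+k_n\int_\R K=O(k_n)$, and dominated convergence gives $\omega\to0$.

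Put $g=X(\beta-\overline\beta)$ and $u=Wg-R\overline\beta$. On $\{\widehat\N=\N\}$ we have $\widehat\beta=\overline\beta$ and $\widehat\epsilon=\epsilon+g$, so \eqref{identity} gives
\begin{equation}\label{bootid}
\widetilde\beta^*-\overline\beta=A(W\epsilon+u).
\end{equation}
The following bounds hold uniformly over nonrandom $a\in\R^n$ with $|a|_2\le1$.
\begin{itemize}
\item Conditioning on $W$, and using lemma \ref{moment} and then Minkowski's inequality, we get $\|a^TW\epsilon\|_m^2\le C\|\sum_la_l^2(\varepsilon_l^*)^2\|_{m/2}\le C$.
\item Given $y$, the variable $a^TWg$ is centered normal, with variance at most $L|g|_\infty^2$ by \eqref{young}. So $\|a^TWg\|_m\le C\sqrt L\,\big\||g|_\infty\big\|_m\to0$, by \eqref{resid} and $k_n=O(n^{\eta-1/m})$.
\item By \eqref{linear} and assumption 3, $\big\||\overline\beta|_2\big\|_m\le|\beta|_2+C|\N|n^{-\eta}=O(n^{\alpha_\beta})$. So $\|a^TR\overline\beta\|_m\to0$, by \eqref{sizes}.
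\end{itemize}
Applying these bounds and \eqref{max} to the rows of $A$ and of $V$ gives
\[
|A(W\epsilon+u)|_\infty=O_p(n^{1/m-\eta})=o_p(b_n),\qquad|Vu|_\infty=o_p(1).
\]
Also $|\overline\beta-J\beta|_\infty\le|\widetilde\beta-\beta|_\infty=o_p(b_n)$. By theorem \ref{t1}, \eqref{bootid} and \eqref{gap}, the event $\widehat\N^*=\widehat\N=\N$ has probability tending to one. On this event, $\zeta^*$ is the maximum norm of $D^{-1}MJ(\widetilde\beta^*-\overline\beta)=VW\epsilon+Vu$. Thus $\zeta^*=|VW\epsilon|_\infty+o_p(1)$, and Markov's inequality gives
\begin{equation}\label{bootrem}
\E^*\min\big(1,\big|\zeta^*-|VW\epsilon|_\infty\big|\big)=o_p(1).
\end{equation}

Given $y$, the vector $VW\epsilon$ is centered normal; call its covariance matrix $\widehat\Gamma_n$. For $|x|_1\le1$, the number $x^T\widehat\Gamma_nx$ is exactly the form $T$ of lemma \ref{stein} with $a=V^Tx$. By \eqref{hac} and assumption 7,
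\[
\E|x^T(\widehat\Gamma_n-\Gamma_n)x|\le\omega+C\sqrt L\,c^*\to0.
\]
By polarization, $\widehat\Gamma_n\to\Gamma$ in probability.

Pass to a further subsequence along which this convergence and \eqref{bootrem} hold almost surely. For almost every realization of the data, the conditional law $N(0,\widehat\Gamma_n)$ of $VW\epsilon$ then converges to $N(0,\Gamma)$. By Slutsky's lemma and P\'olya's theorem, $\Prob^*(\zeta^*\le x)\to G(x)$ uniformly in $x$. Since $H\to G$ uniformly, the first assertion follows.

Finally, $G(0)=0$, and $G$ is continuous and strictly increasing on $[0,\infty)$. So $c^*_{1-\alpha}\to G^{-1}(1-\alpha)$ almost surely along this subsequence. The proof of theorem \ref{t2} showed that $\zeta$ converges in law to $|Z|_\infty$. Slutsky's lemma now gives $\Prob(\zeta\le c^*_{1-\alpha})\to G(G^{-1}(1-\alpha))=1-\alpha$.
\end{proof}

\end{document}
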